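# Adversarially Batched Stochastic Convex Optimization: Exact Regret and the Price of Obliviousness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiao and Wu showed that online convex optimization with imposed batch lengths $b=(b_1,\dots,b_B)$ has minimax regret of order $\|b\|_2$, whether or not the learner knows $b$. We determine how far this can be improved when the expected loss is fixed over time. For gradients bounded by $G$ and a domain of radius $R$, the dimension-free minimax regret of a batch-aware learner is exactly $GR\|b\|_\downarrow$, for every $b$. Here $\|b\|_\downarrow$ is the 2-norm of the nonincreasing isotonic regression of $b$. Unlike $\|b\|_2$, this bound cannot be attained up to a constant by a batch-oblivious learner. We prove that the optimal overhead is $\Theta(\sqrt{\log\log B})$. The lower bound holds even when the horizon and the number of batches are known, while the upper bound uses neither.

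## 1 Introduction

In adversarially batched online learning [QW26], the environment decides when the learner may revise its decision. For online convex optimization (OCO), Qiao and Wu prove that the optimal regret scales with the 2-norm of the batch lengths [QW26, Theorems 5 and 6]. They also give a doubling scheme that attains this rate without knowing the lengths [QW26, Theorem 7].

Their lower bound uses losses whose sign is redrawn in every batch. Their results for bandits suggest that a stationary environment could be much easier: with $N$ stochastic arms, the regret over $T$ rounds is $\widetilde O(\sqrt{\alpha NT})$, where $\alpha$ is the largest ratio of a batch length to the time preceding it. This raises two questions. How much does stationarity help in OCO? Is the improvement available to a learner who does not know the batch lengths?

We answer both.

- We find the exact minimax regret for every batch structure. It depends on the order of the batches, and it can be almost linear in $T$ even when $\alpha=2$.
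- We show that every batch-oblivious learner exceeds this value by a factor of $\Omega(\sqrt{\log\log B})$ on some instance.
- We give a batch-oblivious algorithm with a matching overhead. The usual anytime convergence rate gives only $O(\sqrt{\log B})$.

### 1.1 Problem Setup

**Batches.** A batch structure is a sequence $b=(b_1,\dots,b_B)$ of positive integers. Write $t_j=b_1+\dots+b_j$, with $t_0=0$ and $T=t_B$. As in the OCO protocol of [QW26], the learner plays one point $x^{(j)}$ throughout batch $j$ and receives feedback when the batch ends.

The batch structure is fixed before play. A *batch-aware* learner is told $b$. A *batch-oblivious* learner discovers $b_j$ only after choosing $x^{(j)}$. Both may randomize.

**Stochastic Convex Optimization.** The action set $\mathcal K\subset\mathbb R^d$ is compact and convex, and lies within Euclidean distance $R$ of a known point $o\in\mathcal K$. An instance consists of a convex function $F$ on $\mathcal K$ and a standard stochastic subgradient oracle [NY83]. Round $t$ of batch $j$ produces $g_t=g(x^{(j)},\omega_t)$, where the seeds $\omega_t$ are i.i.d. and
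$$\|g(x,\omega)\|\le G,\qquad \mathbb E\,g(x,\omega)\in\partial F(x).$$
Let $x^*$ minimize $F$, and define
$$\mathrm{gap}(x)=F(x)-F(x^*),\qquad \mathrm{Reg}=\sum_{j=1}^B b_j\,\mathbb E\,\mathrm{gap}(x^{(j)}).$$
Our lower bounds also give the learner an unbiased estimate of $F(x^{(j)})$ from every round. An instance is *noiseless* if all values and subgradients are exact.

The model includes OCO with i.i.d. convex $G$-Lipschitz losses $f_t$. In that case, comparing with the best point in hindsight adds at most $GR\sqrt T$ to the expected regret. Indeed, the regret bound of unbatched online gradient descent (OGD) implies $\mathbb E\min_x\sum_t f_t(x)\ge TF(x^*)-GR\sqrt T$.

All proofs rescale to $G=R=1$.

### 1.2 Our Results

**Batch-Aware Setting.** The following quantity replaces $\|b\|_2$.

**Definition 1.** Let $W$ be the least concave majorant of the points $(j,t_j)$, $0\le j\le B$, and let $w_j=W(j)-W(j-1)$. The *down norm* of $b$ is $\|b\|_\downarrow=\|w\|_2$.

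The vector $w$ is the nonincreasing isotonic regression of $b$.

**Theorem 1.** *Fix any batch structure $b$.*

1. *A batch-aware algorithm satisfies $\mathrm{Reg}\le GR\|b\|_\downarrow$ on every instance.*
2. *For every $\varepsilon\in(0,1)$ there is $d=\mathrm{poly}(B/\varepsilon)$ such that, on the ball of radius $R$ in $\mathbb R^d$, every batch-aware algorithm has $\mathrm{Reg}\ge(1-\varepsilon)GR\|b\|_\downarrow$ on some noiseless instance.*

We always have $T/\sqrt B\le\|b\|_\downarrow\le\|b\|_2$. The left inequality is tight for nondecreasing $b$, and the right one for nonincreasing $b$. This has three consequences.

- If batch lengths never increase, a single fixed loss is as hard as an adversarial sequence of losses.
- With $T/2$ unit batches followed by one of length $T/2$, the regret is $\Theta(GR\sqrt T)$. In the reverse order it is $\Theta(GRT)$.
- With $b_j=2^{j-1}$ we have $\alpha=2$, yet the regret is $GRT/\sqrt{\log_2(T+1)}$. So the $\sqrt{\alpha T}$ rate for bandits has no analogue here, even in dimension $\mathrm{polylog}(T)$.

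**Batch-Oblivious Setting.** With learning rate $\eta$, the algorithm of Theorem 1 has regret at most $R^2/(2\eta)+\eta G^2\|b\|_\downarrow^2/2$. This has the form handled by the doubling scheme of [QW26], with $\|b\|_\downarrow$ in place of $\|b\|_2$. Nevertheless, no such conversion exists for the down norm.

**Theorem 2.** *There is a constant $c>0$ with the following property. For every sufficiently large $B$, there are $T\le5B$ and $d=\mathrm{poly}(B)$ such that every batch-oblivious algorithm on the ball of radius $R$ in $\mathbb R^d$ has*
$$\mathrm{Reg}\ge c\sqrt{\log\log B}\cdot GR\|b\|_\downarrow$$
*for some instance and some $b$ with $B$ batches and horizon $T$. The algorithm may know $B$ and $T$.*

The same obstruction occurs with exact feedback from convex losses drawn before play.

**Proposition 1.** *Theorems 1 and 2 also hold when the feedback consists of exact values and subgradients of independent convex $G$-Lipschitz losses $f_t$ with common mean $F$.*

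In the model of Section 1.1, the factor in Theorem 2 is optimal.

**Theorem 3.** *There is a batch-oblivious algorithm, using neither $B$ nor $T$, that satisfies*
$$\mathrm{Reg}=O\big(\sqrt{\log\log(B+2)}\cdot GR\|b\|_\downarrow\big)$$
*for every batch structure and every instance.*

These bounds also have a consequence for optimization without batches.

**Corollary 1.** *For a sequential method with queries $x_1,\dots,x_B$, let $\bar e_j=\max_{j\le i\le B}\mathbb E\,\mathrm{gap}(x_i)$. The best dimension-free guarantee on $\sum_{j\le B}\bar e_j^{\,2}$ is $\Theta(G^2R^2\log\log B)$.*

### 1.3 Related Work

**Imposed Batches and Anytime Rates.** The closest work is [QW26], which gives the upper bound $\|b\|_2$ (we omit $GR$ and constants here). Methods whose $j$-th query has error $O(1/\sqrt j)$ [NS15, Cut19] give the upper bound $\sum_j b_j/\sqrt j$. The classical oracle lower bound [NY83] gives $\max_j t_j/\sqrt j$.

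All three can be loose at once. Take $B=4^K$ unit batches and add $2^k\sqrt B$ rounds to batch $4^k$, for $k=1,\dots,K$. The three bounds have orders $T$, $\sqrt T\log T$ and $\sqrt T$, whereas $\|b\|_\downarrow=\Theta(\sqrt{T\log T})$.

**Exact Rates and Oracle Lower Bounds.** Exact constants for a single output point appear in [DT16, ZG23, DCMM23]. Theorem 1 treats arbitrary weights on all query points. Its upper bound adapts the averaging of [NS15, Cut19]. Its lower bound adapts the maximum-of-affine-functions construction with hidden random directions [NY83, Nem94, WS16]. The down norm and its dual description come from the theory of level functions [Hal53, Sin94].

**The Cost of Adaptation.** The asymmetric test in Theorem 2 follows an idea from adaptive estimation [Lep90, BL96]. Carmon and Hinder [CH24] use such a test to price an unknown distance to the optimum. Here $G$ and $R$ are known, and there is a new difficulty: long batches supply very accurate gradients.

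Choosing a step size from the distance travelled, as in Theorem 3, follows [CH22, IHC23]. Polyak's step size [Pol87] gives square-summable errors, but requires exact feedback and the optimal value.

## 2 The Batch-Aware Regret

Let $S_j=\sum_{i\le j}(w_i-b_i)$. By Definition 1, $S_j\ge0$ and $S_0=S_B=0$.

**Lemma 1.** *We have $w_1\ge\dots\ge w_B>0$ and $\langle b,w\rangle=\|w\|_2^2$. Moreover,*
$$\|b\|_\downarrow=\max\{\langle b,e\rangle:\ e_1\ge\dots\ge e_B\ge0,\ \|e\|_2\le1\}.\tag{1}$$

*Proof.* Concavity makes $w$ nonincreasing. Both ends of each maximal linear piece of $W$ are among the points $(j,t_j)$. On such a piece, $w$ therefore equals the average of $b$. This gives positivity and $\langle b,w\rangle=\|w\|_2^2$.

For $e$ as in (1), summation by parts gives $\langle w-b,e\rangle=\sum_{j<B}S_j(e_j-e_{j+1})\ge0$. Hence $\langle b,e\rangle\le\|w\|_2$, with equality at $e=w/\|w\|_2$. ∎

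### 2.1 Upper Bound

*Proof of Theorem 1 (Point 1).* Let $\hat g_j$ be the average subgradient in batch $j$. Starting from $y_1=x^{(0)}=o$, set
$$x^{(j)}=\frac{S_{j-1}x^{(j-1)}+w_jy_j}{S_{j-1}+w_j},\qquad y_{j+1}=\Pi_{\mathcal K}(y_j-\eta w_j\hat g_j).$$
Then
$$w_j(y_j-x^*)=w_j(x^{(j)}-x^*)+S_{j-1}(x^{(j)}-x^{(j-1)}).$$
Put $e_j=\mathbb E\,\mathrm{gap}(x^{(j)})$. The conditional mean of $\hat g_j$ is a subgradient at $x^{(j)}$, so
$$\mathbb E\,w_j\langle\hat g_j,y_j-x^*\rangle\ge w_je_j+S_{j-1}(e_j-e_{j-1})=b_je_j+S_je_j-S_{j-1}e_{j-1}.$$
The right sides sum to $\mathrm{Reg}$. The OGD inequality
$$2\eta w_j\langle\hat g_j,y_j-x^*\rangle\le\|y_j-x^*\|^2-\|y_{j+1}-x^*\|^2+\eta^2w_j^2$$
bounds the sum of the left sides by $1/(2\eta)+\eta\|w\|_2^2/2$. Choose $\eta=1/\|w\|_2$. ∎

### 2.2 Lower Bound

All our lower bounds use the following device. Let $V$ be a finite family of random vectors. Each is supported on its own block of $q$ coordinates, where its entries are independent and uniform on $\{\pm q^{-1/2}\}$. The family is thus orthonormal.

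Assign each $v\in V$ a *release index* $\mathrm{rel}(v)$, and fix $\tau>0$. Call a point $x$ of the unit ball *$j$-blind* if $|\langle v,x\rangle|<\tau$ whenever $\mathrm{rel}(v)\ge j$.

A *truncation* is a substitute feedback rule with two properties in each batch $j$. It uses only vectors with $\mathrm{rel}(v)\le j$, and it agrees with the true feedback at every $j$-blind point.

**Lemma 2.** *Run a learner against the true feedback and against a truncation, using the same $V$ and the same random seeds. Except with probability $p_{\mathrm{fail}}:=2B|V|e^{-q\tau^2/2}$, the two runs coincide and each $x^{(j)}$ is $j$-blind.*

*Proof.* In the truncated run, $x^{(j)}$ is independent of every $v$ with $\mathrm{rel}(v)\ge j$. Hoeffding's inequality gives $\Pr[|\langle v,x^{(j)}\rangle|\ge\tau]\le2e^{-q\tau^2/2}$. Take a union bound. If each $x^{(j)}$ of the truncated run is $j$-blind, the runs coincide by induction on $j$. ∎

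*Proof of Theorem 1 (Point 2).* Take $V=\{v_1,\dots,v_B\}$ with $\mathrm{rel}(v_i)=i$, and let
$$F(x)=\max_{i\le B}\Big\{\langle v_i,x\rangle+\frac{w_i}{\|w\|_2}-2\tau i\Big\}.$$
The oracle returns $F(x)$ and the gradient of the first maximizing piece. Since $w$ is nonincreasing, piece $j$ strictly exceeds all later pieces at a $j$-blind point. Keeping only the first $j$ pieces in batch $j$ is therefore a truncation.

At the unit vector $-\sum_iw_iv_i/\|w\|_2$ we have $F\le0$. Every $j$-blind point thus has gap at least $w_j/\|w\|_2-3B\tau$. By Lemmas 1 and 2,
$$\mathbb E_V\,\mathrm{Reg}\ge(1-p_{\mathrm{fail}})\big(\|w\|_2-3B\tau T\big).$$
We have $T=\sum_jw_j\le\sqrt B\|w\|_2$. Set $\tau=\varepsilon/(6B^{3/2})$, and take $q=\mathrm{poly}(B/\varepsilon)$ large enough that $p_{\mathrm{fail}}\le\varepsilon/2$. Some realization of $V$ then gives regret at least $(1-\varepsilon)\|w\|_2$. ∎

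## 3 A Batch-Oblivious Lower Bound

We place a long batch at each of $K$ time scales. Before each one, the learner must decide whether to move in a new direction. In one environment, moving is always wrong, and the budget $\|b\|_\downarrow$ permits a wrong move only with probability about $K^{-1/2}$. A learner this cautious misses a real slope of order $\sqrt{(\log K)/n}$ after $n$ samples, and a second environment exploits that.

To keep earlier long batches from revealing the answer, we hide each direction behind a mask of affine pieces.

*Proof of Theorem 2.* Let $K$ be the largest integer with $K^{4K}\le B$, so that $\ln K=\Theta(\log\log B)$. Throughout, $K$ is sufficiently large. Set
$$n_k=K^{4k},\quad \lambda=10^{-5}\ln K,\quad \delta_k=\sqrt{\lambda/n_k},\quad \kappa=\frac1{8K},\quad \tau=\frac{\delta_K}{2B},\quad \Lambda=\lceil\sqrt B\rceil.$$
Then $\delta_k\le\kappa$ for $1\le k\le K$.

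**The batch structures.** In $b^0$, batch $n_k$ has length $1+\Lambda\sqrt{n_k}$ for $k=1,\dots,K$. All other batches have length one.

For $1\le k<K$, let $M_k=\sum_{l=k}^K\Lambda\sqrt{n_l}$. The structure $b^k$ agrees with $b^0$ before batch $n_k$, has length $1+M_k$ there, and has unit batches afterwards. All these structures have $B$ batches and the same horizon $T\le5B$.

Every $e$ admissible in (1) satisfies $e_n\le n^{-1/2}$ and
$$\sum_{k=1}^K n_ke_{n_k}^2\le2\sum_{k=1}^K(n_k-n_{k-1})e_{n_k}^2\le2.$$
Using Cauchy–Schwarz and $M_k/\sqrt{n_k}\ge\Lambda K^2$, we obtain
$$\|b^0\|_\downarrow\le\sqrt B+\Lambda\sqrt{2K}\le2\Lambda\sqrt K,\qquad \|b^k\|_\downarrow\le2\Lambda\sqrt K+\frac{M_k}{\sqrt{n_k}}\le\frac{2M_k}{\sqrt{n_k}}.\tag{2}$$

**The losses.** For each $k=1,\dots,K$, the family $V$ contains a vector $u_k$ with release index $n_{k-1}+1$. It also contains vectors $v_{k,i}$ with release index $i$, for $1\le i\le n_{k-1}$. Write $y_k=\langle u_k,x\rangle$ and define
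$$\Phi_k(x)=\max\Big\{-\delta_ky_k,\ \max_{i\le n_{k-1}}\big[\kappa\langle v_{k,i},x\rangle+2\tau(n_{k-1}+1-i)\big]\Big\},$$
$$F(x)=\sum_{k=1}^K\big[\Phi_k(x)+\theta_k(y_k-\tau)_+\big].\tag{3}$$
We call the pieces indexed by $i$ the *mask*.

Environment $0$ uses $b^0$ and $\theta_l=2\delta_l$ for every $l$. Environment $k$ uses $b^k$ and the same coefficients, except that $\theta_k=0$. In every environment $F$ is convex.

Consider the points
$$x^0=\sum_l\Big(\tau u_l-\frac{2\delta_l}{\kappa}\sum_iv_{l,i}\Big),\qquad x^k=x^0+\big(\tfrac12-\tau\big)u_k.$$
Since $\|x^0\|^2=K\tau^2+256\lambda/K\le1/4$, they lie in the unit ball. At these points every mask piece of $\Phi_l$ is at most $-\delta_l$, so $\Phi_l=-\delta_ly_l$. At an arbitrary point,
$$\Phi_l(x)\ge-\delta_ly_l,\qquad \Phi_l(x)+2\delta_l(y_l-\tau)_+\ge\delta_l|y_l-\tau|-\delta_l\tau.$$
Comparing with $x^0$ in environment $0$, and with $x^k$ in environment $k$, gives
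$$\mathrm{gap}_0(x)\ge\delta_k|y_k-\tau|,\qquad \mathrm{gap}_k(x)\ge\delta_k\big(\tfrac12-y_k\big).\tag{4}$$

**The oracle.** At $x$, let $k^*$ be the largest index with $y_{k^*}>\tau$. If it exists, use the seed to draw $Z\in\{\pm\frac12\}$ with mean $\theta_{k^*}$, and substitute $Z$ for $\theta_{k^*}$ in (3). Return the value and gradient of the resulting expression. Ties within each $\Phi_k$ are broken in a fixed order, and the gradient of $(y_k-\tau)_+$ is taken to be $\mathbf 1\{y_k>\tau\}u_k$.

The answers are unbiased, and the gradient has norm at most $3K\kappa+\frac12\le1$.

**Truncation.** In batch $j$, treat each $k$ with $n_{k-1}\ge j$ as follows. Replace the $k$-th summand of (3) by the maximum of its first $j$ mask pieces, and exclude $k$ when choosing $k^*$. The resulting rule uses only vectors with release index at most $j$.

At a $j$-blind point, each such $k$ has $|y_k|<\tau$. Moreover, mask piece $j$ strictly exceeds both $-\delta_ky_k$ and all later mask pieces. So this rule is a truncation. Choose $q=\mathrm{poly}(B)$ with $p_{\mathrm{fail}}\le\frac14K^{-1/2}$.

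**Information.** Let $P_0$ and $P_k$ be the laws of the truncated runs in environments $0$ and $k$. Define
$$A_k=\{\langle u_k,x^{(n_k)}\rangle\ge1/4\}.$$
The two batch structures agree before batch $n_k$. Since the learner is oblivious, $A_k$ is determined in the same way in both environments by $V$, the learner's seed, and the feedback before that batch.

Condition on $V$ and the learner's seed. In batches $j\le n_{k-1}$, the truncated feedback does not involve $\theta_k$.

Each batch $j$ with $n_{k-1}<j<n_k$ has length one, and all indices above $k$ are truncated in it. If $y_k\le\tau$, the feedback again does not involve $\theta_k$. Otherwise $k^*=k$, and the feedback is the same function of $Z$ in both environments. Such a batch contributes relative entropy at most
$$\mathrm{kl}\big(\tfrac12,\tfrac12+2\delta_k\big)=-\tfrac12\ln(1-16\delta_k^2)\le10\delta_k^2.$$
By the chain rule, the relative entropy of $P_k$ with respect to $P_0$ on this history is at most $10\lambda\le0.1\ln K$. Data processing and the inequality $\mathrm{kl}(a,a')\ge a\ln(1/a')-\ln2$ now give
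$$P_k(A_k)\ln\frac1{P_0(A_k)}\le0.1\ln K+\ln2.\tag{5}$$

**Two cases.** Suppose first that $P_0(A_k)\ge K^{-1/2}$ for every $k<K$. On $A_k$, (4) gives $\mathrm{gap}_0(x^{(n_k)})\ge\delta_k/5$. By Lemma 2 and (2), environment $0$ has
$$\mathbb E_V\,\mathrm{Reg}\ge\sum_{k<K}\Lambda\sqrt{n_k}\cdot\frac{\delta_k}5\cdot\frac3{4\sqrt K}\ge\frac{\Lambda\sqrt{\lambda K}}8\ge\frac{\sqrt\lambda}{16}\|b^0\|_\downarrow.$$

Otherwise, some $k<K$ has $P_0(A_k)<K^{-1/2}$. Then (5) gives $P_k(A_k)\le1/4$. In the true run in environment $k$, the event $A_k$ therefore fails with probability at least $1/2$. By (4) and (2),
$$\mathbb E_V\,\mathrm{Reg}\ge\frac{M_k\delta_k}8\ge\frac{\sqrt\lambda}{16}\|b^k\|_\downarrow.$$

In either case, fix a realization of $V$ whose regret is at least the average. Since $\lambda=\Theta(\log\log B)$, the theorem follows. ∎

## 4 An Adaptive-Radius Algorithm

By (1), it suffices to bound the expected gaps by a nonincreasing sequence with squared 2-norm $O(\log\log B)$. The worst-case rate $1/\sqrt j$ has squared norm $\Theta(\log B)$. The algorithm must therefore beat that rate at most time scales, on every instance.

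We first describe a sequential procedure, and then assign its queries to batches.

**Algorithm 1.** Set $c_1=o$. For epochs $k=1,2,\dots$, do the following.

1. Set $m_k=4^k$, $L_k=\lceil\log_2(k+1)\rceil$, $J_k=3L_k$ and $r_1=\underline r_k=2^{-L_k}$.
2. For trials $p=1,\dots,J_k$:
   - Run projected stochastic gradient descent from $c_k$ with step size $\eta_p=r_p/\sqrt{m_k}$.
   - Stop as soon as the iterate is farther than $4r_p$ from $c_k$ (an *escape*), or after $m_k$ steps. Call the final iterate $z_p$.
   - After an escape, set $r_{p+1}=2r_p$. Otherwise set $r_{p+1}=\max\{r_p/2,\underline r_k\}$.
3. Set $c_{k+1}=\frac1{J_k}\sum_p\frac{c_k+z_p}2$.

Every query in trial $p$ is within $4r_p$ of $c_k$, and $\|z_p-c_k\|\le5r_p$.

Let $x_1,\dots,x_{\nu_k}$ be all the queries of epoch $k$, and let $\bar x_k$ be their average. Define
$$\rho_k^2=\frac1{J_k}\sum_{p=1}^{J_k}r_p^2,\qquad s_k^2=\mathbb E\rho_k^2,\qquad a_k=\mathbb E\Big[\frac1{\nu_k}\sum_i\mathrm{gap}(x_i)\Big].$$
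We omit the subscript $k$ when working within one epoch.

**Lemma 3.** *Always, $Jm/3\le\nu\le Jm$, $\ \|\bar x_k-c_k\|\le12\rho_k$, and $\|c_{k+1}-c_k\|\le3\rho_k$.*

*Proof.* The diameter of $\mathcal K$ is at most $2$, so a trial of radius $1/2$ cannot escape. Hence $\log_2r_p$ starts at $-L$ and never exceeds $-1$. It rises by one after an escape and falls by at most one otherwise. Escapes therefore outnumber the other trials by less than $L$. So at least $L=J/3$ trials use all $m$ steps.

It follows that $\|\bar x_k-c_k\|\le\frac3{Jm}\sum_p4mr_p\le12\rho_k$. Similarly, $\|c_{k+1}-c_k\|\le\frac1{2J}\sum_p5r_p\le3\rho_k$. ∎

The next lemma charges large radii to the progress of the centers.

**Lemma 4.** $\sum_{k\ge1}s_k^2\le7$.

*Proof.* A step of size $\eta_p$ increases the squared distance to $x^*$ by at most $\eta_p^2$ in conditional expectation. By optional stopping,
$$\mathbb E\|z_p-x^*\|^2\le\mathbb E\|c_k-x^*\|^2+\mathbb E r_p^2.$$
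Also,
$$\Big\|\frac{c_k+z_p}2-x^*\Big\|^2=\frac{\|c_k-x^*\|^2+\|z_p-x^*\|^2}2-\frac{\|z_p-c_k\|^2}4.$$
Let $Q=\sum_{p\le J}r_p^2$, and let $Q_{\mathrm{esc}}$ be the same sum over escapes only. Averaging over $p$ and using convexity gives
$$\mathbb E\|c_{k+1}-x^*\|^2\le\mathbb E\|c_k-x^*\|^2+\tfrac1J\,\mathbb E\big[Q/2-4Q_{\mathrm{esc}}\big].$$

The update rule implies $r_{p+1}^2\le4r_p^2\mathbf 1\{p\text{ escapes}\}+r_p^2/4+\underline r_k^2$. Since $r_1=\underline r_k$, summing yields $Q\le4Q_{\mathrm{esc}}+Q/4+J\underline r_k^2$. Therefore
$$\mathbb E\|c_{k+1}-x^*\|^2\le\mathbb E\|c_k-x^*\|^2-s_k^2/4+\underline r_k^2.$$
Telescope, using $\|c_1-x^*\|\le1$ and $\underline r_k\le1/(k+1)$. This gives $\sum_ks_k^2\le4\cdot\pi^2/6<7$. ∎

Small radii, in turn, mean that the next epoch cannot improve much on the current one.

**Lemma 5.** $\sum_{k\ge1}4^ka_k^2=O(1)$.

*Proof.* Let $y\in\mathcal K$ be any random point, possibly depending on the entire run. Within trial $p$, the OGD inequality holds pathwise and gives
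$$\sum_{i\in\text{trial }p}\langle g_i,x_i-y\rangle\le\frac{\|c-y\|^2-\|z_p-y\|^2}{2\eta_p}+\frac{m\eta_p}2\le\sqrt m\Big(5\|c-y\|+\frac{r_p}2\Big).$$
The last step uses $\|c-y\|^2-\|z_p-y\|^2\le2\|z_p-c\|\,\|c-y\|$.

Let $\xi_i=\mathbb E[g_i\mid\text{past}]-g_i$. Summing over the epoch and using convexity,
$$\sum_i\big(F(x_i)-F(y)\big)\le J\sqrt m\Big(5\|c-y\|+\frac\rho2\Big)+\Big|\sum_i\langle\xi_i,x_i-c\rangle\Big|+\Big\|\sum_i\xi_i\Big\|\,\|c-y\|.\tag{6}$$
The two noise sums are stopped martingales that do not involve $y$. Their second moments are at most $16Jms_k^2$ and $Jm$, respectively.

The right side of (6) is nonnegative. We may thus divide the left side by $\nu$ and the right side by $Jm/3$. Taking expectations, and using Cauchy–Schwarz and $J\ge3$, we get
$$a_k\le\mathbb E\,\mathrm{gap}(y)+2^{-k}\Big(17\sqrt{\mathbb E\|c_k-y\|^2}+9s_k\Big).\tag{7}$$

Put $\beta_k=2^ka_k$. Taking $y=x^*$ in (7) shows that $(\beta_k)$ is bounded.

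Now take $y=\bar x_{k+1}$. Convexity gives $\mathbb E\,\mathrm{gap}(y)\le a_{k+1}$, and Lemma 3 gives $\|c_k-y\|\le3\rho_k+12\rho_{k+1}$. Hence
$$\beta_k\le\tfrac12\beta_{k+1}+60s_k+204s_{k+1}.$$
Because $(\beta_k)$ is bounded, iterating yields
$$\beta_k\le\sum_{i\ge0}2^{-i}(60s_{k+i}+204s_{k+i+1}).$$
The triangle inequality in $\ell_2$ and Lemma 4 give $\|\beta\|_2\le528\sqrt7$. ∎

*Proof of Theorem 3.* Let $N_k=J_km_k$. Divide the batch indices into consecutive windows, the $k$-th containing $2N_k$ batches.

For window $k$, draw an independent offset $U_k$ uniformly from $\{0,\dots,N_k-1\}$. Play query $i$ of epoch $k$ in batch $U_k+i$ of the window, and pass that batch's first subgradient to Algorithm 1. In the remaining batches of the window, play $\bar x_{k-1}$. Here $\bar x_0=o$, and we set $a_0=\beta_0=\mathrm{gap}(o)\le1$. For the analysis, continue the run past batch $B$ using unit batches.

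Whatever the offsets are, each query receives a fresh i.i.d. seed. The run of Algorithm 1 is therefore independent of the offsets. Given that run, a fixed batch of window $k$ receives query $i$ with probability at most $1/N_k\le1/\nu_k$. Its expected gap is thus at most
$$a_k+a_{k-1}\le E_k:=\sum_{l\ge k-1}a_l.$$

The sequence $(E_k)$ is nonincreasing, and $2^kE_k=\sum_{i\ge-1}2^{-i}\beta_{k+i}$. By Lemma 5 and the triangle inequality, $\sum_k4^kE_k^2=O(1)$.

Set $e_j=E_k$ for each $j$ in window $k$. Batch $B$ lies in a window $K\le1+\log_4B$, so
$$\sum_{j\le B}e_j^2\le6L_K\sum_k4^kE_k^2=O(\log\log(B+2)).\tag{8}$$
By (1), $\mathrm{Reg}\le\langle b,e\rangle\le\|b\|_\downarrow\|e\|_2$. ∎

*Proof of Corollary 1.* The upper bound is (8) with unit batches. Conversely, any sequential method becomes a batch-oblivious learner by using one oracle answer per batch. By (1), its regret is at most $\|b\|_\downarrow\|\bar e\|_2$ for every $b$ with $B$ batches. Theorem 2 then forces $\|\bar e\|_2^2=\Omega(\log\log B)$ on some instance. ∎

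## Appendix

### A Discussion

Our lower bounds need dimension polynomial in $B$, and we do not characterize the regret in a fixed dimension.

For losses that are both convex and i.i.d., Theorem 1 is exact and Theorem 3 applies, but we do not prove that any overhead is necessary. The noise direction depends on the query point in Theorem 2, and on time in Proposition 1. In the other direction, the random offsets in Theorem 3 rely on identically distributed seeds, so that theorem does not cover the setting of Proposition 1.

### B Proof of Proposition 1

The upper bound in Theorem 1 uses only boundedness and conditional unbiasedness. Its lower bound uses $f_t=F$. Both therefore carry over.

For Theorem 2, keep the functions, parameters and batch structures of Section 3, and replace the oracle as follows. If round $t$ lies in a batch $j$ with $n_{s-1}<j\le n_s$ for some $1\le s\le K$, let
$$f_t(x)=F(x)+(\zeta_t+\theta_s\sigma_t)(y_s-\tau).$$
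In all other rounds, let $f_t=F$. The variables $\zeta_t,\sigma_t$ are all independent. Each $\sigma_t$ is uniform on $\{-1,0,1\}$, and each $\zeta_t$ has density $\psi(z)=2\cos^2(\pi z)$ on $[-\frac12,\frac12]$.

For fixed $V$, the losses are independent and convex with mean $F$. Their Lipschitz constant is at most $3K\kappa+\frac12+2\delta_1\le1$. The noise uses only the vector $u_s$, whose release index is at most $j$. So truncating $F$ as before gives a truncation of the feedback.

It remains to verify (5). In batches $j\le n_{k-1}$, the truncated feedback has the same conditional law in environments $0$ and $k$. For $n_{k-1}<j<n_k$, it is the same function, in both environments, of
$$Z=\zeta_t+\theta_k\sigma_t+\theta_k\mathbf 1\{y_k>\tau\}.$$
Indeed, the noise and the $k$-th hinge together contribute $Z(y_k-\tau)$ to the value and $Zu_k$ to the gradient.

In environment $k$, $Z$ has density $\psi$. In environment $0$, its density $\chi$ is a uniform mixture of three shifts of $\psi$. Each shift has size at most $4\delta_k$, and one of them is zero. Hence $\psi\le3\chi$, and
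$$\mathrm{KL}(\psi\|\chi)\le\int\frac{(\psi-\chi)^2}{\chi}\le(1+\sqrt3)^2\int\big(\sqrt\psi-\sqrt\chi\big)^2\le8(4\delta_k)^2\big\|(\sqrt\psi)'\big\|_2^2=128\pi^2\delta_k^2.$$
The third inequality uses convexity of the squared Hellinger distance, together with $\|h-h(\cdot-a)\|_2\le|a|\,\|h'\|_2$ for $h=\sqrt\psi$.

The total relative entropy is thus at most $128\pi^2\lambda\le0.1\ln K$. This gives (5), and the two cases of Section 3 complete the proof. ∎
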